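\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\K}{\mathsf K}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Detecting the Makeham term when the frailty distribution is unspecified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Tests for a Makeham term usually assume that frailty is absent or gamma distributed. We ask how much of their power comes from that assumption. We keep Poisson death counts and a Gompertz baseline with unknown level $\lambda$ and slope $\beta$, and require of the mean-one frailty only a bound on its exponential moment of order $t$. The true frailty satisfies the bound strictly, and has either an exponential tail or all exponential moments. If $t\le\lambda/\beta$, or if the fitted ages are a fixed finite set, small Makeham terms cannot be detected at any exposure. If $t>\lambda/\beta$ throughout a compact parameter set and the age grid is slowly refined, the smallest term detectable from $n$ person-years is $n^{-\omega/2+o(1)}$ with $0<\omega<1$, against $n^{-1/2}$ in the parametric models. We determine $\omega$ exactly as the value of an extremal problem. It has a closed form when the true model is Gompertz--Makeham. For gamma-Gompertz--Makeham it equals a harmonic measure of the age window precisely when $t$ reaches an explicit threshold. The age window therefore sets the rate at which evidence about background mortality accumulates.
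\end{abstract}

\section{Introduction}

A Makeham term and frailty are the two standard additions to the Gompertz law. The first is a constant risk shared by all individuals. The second is unobserved variation in the level of mortality, which bends the population hazard as the frail die out \citep{vaupel1979}. The gamma-Gompertz--Makeham model contains both, and its fitted constant is read as the background mortality that remains after selection has been accounted for.

\citet{patricio2026} works out the likelihood-ratio test for this constant, $\kappa$. He shows that the information about $\kappa$ is positive unless $\lambda\gamma=\beta$, where $\lambda$ and $\beta$ are the Gompertz level and slope and $\gamma$ is the frailty variance. The smallest detectable term is then of order $n^{-1/2}$ in the total exposure $n$, and the age window enters through the constant in front of this rate.

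All of this takes the shape of the frailty distribution as known, although frailty is never observed. We ask how small a Makeham term can be detected when the test must also remain valid under other frailty distributions.

Some restriction is needed. \citet{beard1959} obtained logistic mortality from gamma mixtures, and \citet{yashin1994} showed that very different mechanisms can give the same mortality curve. With a free baseline, a single survival curve does not identify the frailty distribution at all \citep[see][]{liu2026}. Moment conditions identify certain parametric baselines \citep{heckman1984}, and \citet{ishwaran1996} studies the resulting rates for a Weibull shape parameter. An additive constant behaves differently from a shape parameter. Under a Gompertz baseline it is reproduced exactly by a frailty distribution with finite moments of every order, so the relevant restrictions concern exponential moments.

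The problem turns out to be one of extrapolating a Laplace transform to the left of the interval on which it is observed. For bounded analytic functions, the worst-case extrapolation error follows a power law given by harmonic measure \citep{trefethen2020}. For Laplace transforms of positive measures, \citet{brown2024} find the worst-case exponent to the right of the interval and show that extrapolation to the left is impossible without further constraints. They also treat the local problem, at a given transform, and solve it for a single exponential. Our question requires a local exponent to the left, under a tail constraint and with an unknown slope. We know of no earlier result of this kind, and positivity makes the answer differ in general from a harmonic measure.

We obtain three results, under the conditions in Appendix~\ref{app:assumptions}. First, small Makeham terms are exactly undetectable if the tail bound is too weak or the ages are fixed. For gamma frailty with $\lambda\gamma\ge\beta$, every exponential-moment bound that the true distribution satisfies is too weak. Second, under a strong enough bound and a slowly refined age grid, we find the exact exponent of the smallest detectable term, with a test that attains it and a proof that no test does better. Third, we evaluate the exponent by elliptic integrals for Gompertz--Makeham, and for gamma-Gompertz--Makeham when the tail bound reaches a threshold.

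\section{Testing for a Makeham term under unspecified frailty}
\label{sec:test}

An individual with frailty $Z\ge0$ has hazard $\kappa+Z\lambda e^{\beta x}$. At age zero, $Z$ has mean one and distribution $F$, with Laplace transform $L_F(v)=\int e^{-vz}F(dz)$. With $\vtheta=(\lambda,\beta,F)$, the population force of mortality is $\kappa+h(x,\vtheta)$, where
\begin{equation*}
 h(x,\vtheta)=-\frac{d}{dx}\log L_F\Big\{\frac{\lambda}{\beta}(e^{\beta x}-1)\Big\}.
\end{equation*}
A point mass at one gives the Gompertz hazard, and a gamma distribution gives gamma-Gompertz. The data are independent counts
\begin{equation*}
 D_i\sim\operatorname{Poisson}\big(e_i\{\kappa+h(x_i,\vtheta)\}\big)
\end{equation*}
at ages $x_i$ in a fixed window $[x_-,x_+]$, where $0\le x_-<x_+$. The exposures are nonrandom and total $n$.

We let $(\lambda,\beta)$ range over a compact set $\mathcal T$ and $F$ over
\begin{equation}
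 \mathcal F=\Big\{F:\ \int z\,F(dz)=1,\ \int e^{tz}F(dz)\le M\Big\},
 \label{eq:class}
\end{equation}
for given constants $t>0$ and $M$. This limits the share of very frail individuals and leaves the shape of $F$ otherwise free. We test $H_0:\kappa=0$, with $\vtheta$ anywhere in $\Theta=\mathcal T\times\mathcal F$.

Power is evaluated at a fixed $\vtheta_0=(\lambda_0,\beta_0,F_0)$. We abbreviate $h_0=h(\cdot,\vtheta_0)$ and $L_0=L_{F_0}$, and put
\begin{equation*}
 \sigma=\lambda_0/\beta_0,\qquad q(x)=\sigma(e^{\beta_0x}-1),\qquad q_\pm=q(x_\pm),\qquad E=[q_-,q_+].
\end{equation*}
The \emph{tail rate} $a$ of $F_0$ is the exponential rate at which its density decays, with $a=\infty$ if all its exponential moments are finite. It is $1/\gamma_0$ for gamma frailty with variance $\gamma_0$, and infinite when there is no frailty.

\subsection{A Makeham term as a component of frailty}
\label{sec:exact}

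Because $e^{\beta_0x}=1+q(x)/\sigma$, the survival factor due to the constant is
\begin{equation}
 e^{-\kappa x}=\{1+q(x)/\sigma\}^{-\kappa/\beta_0}.
 \label{eq:identity}
\end{equation}
This is the Laplace transform, at $q(x)$, of a gamma variable $Y$ with shape $\kappa/\beta_0$ and rate $\sigma$. Adding $\kappa$ to the hazard is therefore the same as adding an independent $Y$ to the frailty. We restore mean one by dividing $Z+Y$ by $1+\kappa/\lambda_0$ and raising the level to $\lambda_0+\kappa$. This elementary identity is a form of the gamma-mixture calculation that goes back to \citet{beard1959}, and we do not claim it as new. It leads to two situations in which testing is impossible.

\begin{proposition}[Undetectable Makeham terms]
\label{prop:exact}
Assume (A1) and (A2) of Appendix~\ref{app:assumptions}. Suppose that either
\begin{enumerate}
\item[(i)] $t\le\lambda_0/\beta_0$, or
\item[(ii)] the fitted ages form a finite set that does not change with $n$.
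\end{enumerate}
Then there is $\kappa_*>0$, independent of the exposures, such that for every $\kappa\in(0,\kappa_*)$ some $\vtheta\in\Theta$ has $h(x_i,\vtheta)=\kappa+h_0(x_i)$ at all fitted ages. No test of $H_0$ has power above its level against such a term.
\end{proposition}

The proof is in Appendix~\ref{app:exact}. Case (ii) is the asymptotic setting of \citet{patricio2026}. In that setting, any test that is consistent against a small Makeham term also rejects, with probability tending to one, in some population that has none. A goodness-of-fit check cannot reveal the error, because the two populations have identical rates at the fitted ages.

\subsection{A rule that is valid throughout the class}
\label{sec:rule}

We divide the window into $B_n=\lceil(\log n)^3\rceil$ intervals of equal length. Let $O_l$ be the number of deaths in interval $l$, and let $\Lambda_l(\kappa,\vtheta)$ be the sum of $e_i\{\kappa+h(x_i,\vtheta)\}$ over its ages. Omitting intervals without exposure, define
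\begin{equation*}
 X^2(\kappa)=\min_{\vtheta\in\Theta}\sum_{l}\frac{\{O_l-\Lambda_l(\kappa,\vtheta)\}^2}{\Lambda_l(\kappa,\vtheta)}.
\end{equation*}
For $\alpha\in(0,1)$, the rule is to reject $H_0$ if
\begin{equation}
 X^2(0)>B_n/\alpha.
 \label{eq:rule}
\end{equation}
At the true parameters each summand has mean one. By Markov's inequality the rule has level at most $\alpha$, for every $n>1$ and throughout $\Theta$. It is conservative, and its purpose here is to show which rate can be attained.

\subsection{The smallest detectable term}
\label{sec:main}

The exponent is defined in the complex plane of the Laplace argument. There the window is the segment $E$, and the point $-\sigma$ corresponds to age $-\infty$. Let $\Omega=(\mathbb C\cup\{\infty\})\setminus E$, and let $\mathcal U$ be the set of subharmonic functions $U:\Omega\to[0,1]$ that vanish on $\{\re v<-a\}$. The last requirement is void when $a=\infty$. For $y<q_-$, the function
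\begin{equation*}
 m_U(y)=\sup_{\re v=y}U(v)
\end{equation*}
is convex and nondecreasing. Writing $m_U'$ for its right derivative, we define
\begin{equation}
 \omega=\sup_{U\in\mathcal U}\ \min\big\{m_U(-\sigma),\ (t-\sigma)\,m_U'(-\sigma)\big\}.
 \label{eq:omega}
\end{equation}

\begin{theorem}[Detection exponent]
\label{thm:main}
Assume (A1)--(A4) of Appendix~\ref{app:assumptions}. In particular, $\lambda/\beta<t<a$ throughout $\mathcal T$, and each of the $B_n$ age intervals has exposure $n^{1-o(1)}$. Then $0<\omega<1$. Let the data be generated by $\vtheta_0$ and $\kappa_n=n^{-r}$, where $r>0$.
\begin{enumerate}
\item[(i)] If $r<\omega/2$, the rule in Eq.~\eqref{eq:rule} rejects with probability tending to one.
\item[(ii)] If $r>\omega/2$, there are $\vtheta_n\in\Theta$ such that the total variation distance between the laws of the data under $(\kappa_n,\vtheta_0)$ and $(0,\vtheta_n)$ tends to zero. Every sequence of level-$\alpha$ tests of $H_0$ then has power at most $\alpha+o(1)$.
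\end{enumerate}
\end{theorem}

The smallest detectable term is thus $n^{-\omega/2+o(1)}$. The exponent involves $F_0$ only through its tail rate, and does not involve $M$ or $\alpha$. The parameters $\vtheta_n$ constructed for (ii) have slope $\beta_0$, so knowing the rate of aging would not improve it. We prove the theorem in Appendix~\ref{app:proof} and the next two propositions in Appendix~\ref{app:evaluate}.

\subsection{Gompertz--Makeham model}
\label{sec:gm}

We write $\K(\varrho)=\int_0^1\{(1-s^2)(1-\varrho^2s^2)\}^{-1/2}ds$ for the complete elliptic integral of modulus $\varrho$.

\begin{proposition}[Exponent without frailty]
\label{prop:gm}
If $t>\sigma$ and $a=\infty$, as when the true frailty is constant or bounded, then
\begin{equation}
 \omega=\frac{t\beta_0-\lambda_0}{t\beta_0-\lambda_0+\lambda_0e^{\beta_0x_-}\,\K\big(e^{-\beta_0(x_+-x_-)}\big)}.
 \label{eq:gm}
\end{equation}
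For $\sigma<t<a<\infty$, the right-hand side is an upper bound on $\omega$.
\end{proposition}

The formula separates the two features of the window. Its starting age enters through the Gompertz hazard at that age, and its width enters through $\K$. As the width tends to zero, $\K$ grows logarithmically and $\omega$ tends to zero. The exponent also vanishes as $t$ decreases to $\lambda_0/\beta_0$, where Proposition~\ref{prop:exact} takes over.

\subsection{Gamma-Gompertz--Makeham model}
\label{sec:ggm}

For $b>0$ and $-b\le y\le q_-$, let
\begin{equation}
 u_b(y)=\frac{1}{\K(\varrho)}\int_0^{(b+y)/(b+q_-)}\frac{ds}{\sqrt{(1-s^2)(1-\varrho^2s^2)}},
 \qquad \varrho=\frac{b+q_-}{b+q_+}.
 \label{eq:harmonic}
\end{equation}
This is a harmonic measure: the probability that planar Brownian motion started at $y$ reaches $E$ before the line $\re v=-b$.

\begin{proposition}[Exponent under an exponential tail]
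\label{prop:ggm}
Let $\sigma<t<a<\infty$, and put $t_*=\sigma+u_a(-\sigma)/u_a'(-\sigma)$. Then $\sigma<t_*<a$, and
\begin{equation*}
 \omega=u_a(-\sigma)\quad\text{if }t\ge t_*,\qquad\qquad
 u_t(-\sigma)\le\omega<u_a(-\sigma)\quad\text{if }t<t_*.
\end{equation*}
\end{proposition}

The proposition covers gamma frailty, with $a=1/\gamma_0$, and inverse Gaussian frailty with variance $\gamma_0$, with $a=1/(2\gamma_0)$. Once $t$ reaches $t_*$, tightening the tail bound brings no further gain in the exponent. The limit then comes from the tail of the true distribution.

For gamma frailty, a value of $t$ between $\sigma$ and $a$ exists exactly when $\lambda_0\gamma_0<\beta_0$. This gives a second meaning to the surface $\lambda\gamma=\beta$ excluded by \citet{patricio2026}. Within the gamma family the information about $\kappa$ is positive on both sides of it. Where $\lambda_0\gamma_0>\beta_0$, however, every bound that $F_0$ satisfies has $t<\sigma$, and by Proposition~\ref{prop:exact} none of that information survives in the larger class.

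\subsection{What the exponent measures}
\label{sec:interpret}

The variable $Y$ in Section~\ref{sec:exact} gives the frailty a faint but long tail, with density of order $\kappa e^{-\sigma z}/z$. The bound in Eq.~\eqref{eq:class} permits this tail up to about $z=\log(1/\kappa)/(t-\sigma)$. To establish a Makeham term, the data must show that selection alone would need individuals frailer than this.

Few such individuals survive to the start of the window, and their removal can be partly hidden by reweighting those who remain. Because probabilities cannot be negative, the room for reweighting depends on the mass already present, from $F_0$ and from $Y$. Eq.~\eqref{eq:omega} expresses the best concealment possible.

\section{Numerical illustrations}
\label{sec:numerical}

Table~\ref{tab:omega} evaluates the two formulas for the schedule used by \citet{patricio2026}, with $\lambda_0=2\times10^{-5}$ and $\beta_0=0.1$. We take $t=4$, and either no frailty or gamma frailty with variance $0.2$. In the gamma case $t_*<2.5$ for each window, so $\omega=u_5(-\sigma)$. We also report $2^{2/\omega}$, the factor by which $n$ must grow to halve $n^{-\omega/2}$. For a parametric test that factor is $4$. The entries are values of the formulas, and no simulation is involved.

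\begin{table}[ht]
\centering
\caption{Detection exponent and exposure factor by age window.}
\label{tab:omega}
\begin{tabular}{ccccc}
\toprule
 & \multicolumn{2}{c}{No frailty} & \multicolumn{2}{c}{Gamma frailty}\\
Ages & $\omega$ & $2^{2/\omega}$ & $\omega$ & $2^{2/\omega}$\\
\midrule
30--90 & 0.998 & 4.0 & 0.968 & 4.2\\
60--90 & 0.969 & 4.2 & 0.857 & 5.0\\
80--90 & 0.805 & 5.6 & 0.614 & 9.6\\
85--90 & 0.699 & 7.3 & 0.499 & 16.1\\
\bottomrule
\end{tabular}
\end{table}

When the window starts at age 30, the exponent is close to its parametric value of one. For ages 85--90 under gamma frailty, the detectable term decreases only at about the rate $n^{-1/4}$. The parametric test keeps the rate $n^{-1/2}$ on that window because it assumes the frailty distribution.

\section{Conclusion}

Under a Gompertz baseline, background mortality can be separated from selection only by limiting how frail individuals can be. A bound on the exponential moment of order $t$ fails to do so for small terms when $t\le\lambda/\beta$. For larger $t$, and under our conditions, the smallest detectable term is $n^{-\omega/2+o(1)}$, with $\omega$ given by Eq.~\eqref{eq:omega}. For the human schedule considered, the gamma assumption adds little to this rate when young adult ages are included, and a great deal when only old ages are fitted.

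The results have limits. They give the exponent but not the constants or logarithmic factors, which may matter at realistic exposures. For a finite tail rate and $t<t_*$, the exponent is characterized exactly but we have no closed form. We also assume Poisson counts, frailty that is fixed for life, and an exactly Gompertz baseline.

\numberwithin{equation}{section}
\appendix

\section*{\Large Proofs and technical results}

Appendix~\ref{app:assumptions} lists the assumptions and the published results that we use. Appendix~\ref{app:proof} proves parts (i) and (ii) of Theorem~\ref{thm:main}, Appendix~\ref{app:evaluate} evaluates the exponent and shows that $0<\omega<1$, and Appendix~\ref{app:exact} proves Proposition~\ref{prop:exact}. The letters $c$ and $C$ denote positive constants that may change between lines.

\section{Assumptions and analytic tools}
\label{app:assumptions}

\begin{enumerate}
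\item[(A1)] The set $\mathcal T\subset(0,\infty)^2$ is compact and has $(\lambda_0,\beta_0)$ in its interior.
\item[(A2)] The distribution $F_0$ has mean one and $L_0(-t)<M$. Either all its exponential moments are finite, and $a=\infty$, or on some half-line it has a density $f_0$ with $z^{-1}\log f_0(z)\to-a$, where $t<a<\infty$.
\item[(A3)] Every $(\lambda,\beta)\in\mathcal T$ has $\lambda/\beta<t$.
\item[(A4)] The smallest total exposure among the $B_n$ intervals of Section~\ref{sec:rule} is $n^{1-o(1)}$.
\end{enumerate}

The class $\mathcal F$ is weakly compact, and weak convergence in $\mathcal F$ implies locally uniform convergence of $L_F$ on $\{\re v>-t\}$. Hence $\Theta$ is compact and $h$ is continuous on $[x_-,x_+]\times\Theta$. Since $L_F(v)\ge e^{-v}$ for $v\ge0$, the functions $h(\cdot,\vtheta)$ are holomorphic and uniformly bounded on one complex neighborhood of the window.

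Suppose that $g$ is holomorphic and bounded by a fixed constant on a fixed neighborhood of a compact interval. In the supremum norm on that interval,
\begin{equation}
 \|g'\|\le C\log^2(1/\delta)\,(\|g\|+\delta),\qquad 0<\delta<\tfrac12.
 \label{eq:markov}
\end{equation}
Indeed, a partial Chebyshev series $P$ of degree $O\{\log(1/\delta)\}$ approximates $g$ and its derivative to within $\delta$, and Markov's polynomial inequality gives $\|P'\|\le C(\deg P)^2\|P\|$.

We use four facts about subharmonic functions. They also hold with a translate of $E$ in place of $E$. In (S1) and (S2), $U\not\equiv-\infty$ is subharmonic and bounded above on $\Omega$.

\begin{enumerate}
\item[(S1)] On $(-\infty,q_-)$ the function $m_U$ is finite, convex and nondecreasing, and $m_U(y)$ is the maximum of $U$ over $\{\re v\le y\}\cup\{\infty\}$. This follows from the non-thinness of a line at $\infty$, the maximum principle and the three-lines theorem \citep[Chapters 2 and 3]{ransford1995}.

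\item[(S2)] Let $f_N$ be holomorphic on $\Omega$, and suppose that, as $N\to\infty$,
\begin{equation}
 \limsup N^{-1}\log\max_{\mathcal B}|f_N|\le\max_{\mathcal B}U\quad\text{for every compact }\mathcal B\subset\Omega.
 \label{eq:growth}
\end{equation}
Then, for each $y<q_-$, the integral of $|f_N'|$ along $\re v=y$ is at most $e^{N\{m_U(y)+o(1)\}}$. The same holds for $|f_N|$ if $f_N$ vanishes to order at least two at $\infty$. To see this, use (S1) and upper semicontinuity to find a compact neighborhood of $\{\re v=y\}\cup\{\infty\}$ on which $U\le m_U(y)+\varepsilon$. Cauchy's estimates, in the variable $1/v$ near $\infty$, bound either integrand by $C(1+|v|)^{-2}e^{N\{m_U(y)+2\varepsilon\}}$.

\item[(S3)] If $U_j$ are subharmonic and locally uniformly bounded on $\Omega$, the upper semicontinuous regularization $U$ of $\limsup U_j$ is subharmonic, and $\limsup\max_{\mathcal B}U_j\le\max_{\mathcal B}U$ for every compact $\mathcal B$. The last statement is Hartogs' lemma \citep[Section 3.4]{ransford1995}.

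\item[(S4)] If $V$ is subharmonic on the unit disc and $V(v_0)>-\infty$, there is a holomorphic $f$ with $f(v_0)=e^{V(v_0)/2}$ and $\int|f|^2e^{-V}\le C$. The integral is with respect to area, and $C$ is absolute. This is the theorem of \citet{ohsawa1987} for extension from one point.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

We reduce the theorem to a deterministic statement about hazards, in the spirit of \citet{donoho1991}, and then prove its two halves. Combining duality with complex analysis to compute such a modulus has a precedent in \citet{polyanskiy2017}.

\subsection{Reduction to a distance between hazards}

Norms of hazards are supremum norms on $[x_-,x_+]$.

\begin{proposition}
\label{prop:modulus}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] Let $0<\nu<\omega$. For all small $\delta>0$, every real $\kappa$ and $\vtheta\in\Theta$ with $\|\kappa+h_0-h(\cdot,\vtheta)\|\le\delta$ satisfy $|\kappa|\le\delta^\nu$.
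\item[(b)] Let $\nu>\omega$. For all small $\kappa>0$, some $\vtheta\in\Theta$ with slope $\beta_0$ satisfies $\|\kappa+h_0-h(\cdot,\vtheta)\|\le\kappa^{1/\nu}$.
\end{enumerate}
\end{proposition}

Since $\nu$ ranges over open intervals, it is enough to prove each bound up to constant and logarithmic factors.

For part (i) of the theorem, the Pearson sum at $(\kappa_n,\vtheta_0)$ is at most $B_n\log n$ with probability tending to one. Suppose that this holds and the rule does not reject. For large $n$, the Pearson sum at some $(0,\vtheta)$ is then also at most $B_n\log n$. The hazards are uniformly bounded, so if $n_l$ is the exposure in interval $l$,
\begin{equation*}
 |\Lambda_l(\kappa_n,\vtheta_0)-\Lambda_l(0,\vtheta)|\le C(n_lB_n\log n)^{1/2}.
\end{equation*}
Put $g=\kappa_n+h_0-h(\cdot,\vtheta)$. Dividing by $n_l$ bounds a weighted average of $g$. By (A4) and continuity, each interval contains a point where $|g|\le n^{-1/2+o(1)}$. Eq.~\eqref{eq:markov} with $\delta=1/n$ gives
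\begin{equation*}
 \|g\|\le n^{-1/2+o(1)}+CB_n^{-1}(\log n)^2(\|g\|+1/n),
\end{equation*}
and hence $\|g\|\le n^{-1/2+o(1)}$. For large $n$ this contradicts (a) with $\nu\in(2r,\omega)$.

For part (ii), take $\vtheta_n$ from (b) with $\nu\in(\omega,2r)$. The Hellinger affinity between the two laws is
\begin{equation*}
 \exp\Big[-\frac12\sum_ie_i\Big\{\sqrt{\kappa_n+h_0(x_i)}-\sqrt{h(x_i,\vtheta_n)}\Big\}^2\Big].
\end{equation*}
Because $h_0$ is bounded away from zero, the sum is $O(n^{1-2r/\nu})$. The affinity tends to one, so the total variation distance tends to zero.

\subsection{Frailty distributions that imitate the constant}
\label{app:imitate}

Here we prove (b). We use only (A1), (A2) and $\sigma<t$.

\paragraph{A family of null distributions.}
Let $k=\kappa/\beta_0\to0$, and put
\begin{equation*}
 \ell=\log(1/k),\qquad z_*=\frac{\ell-\sqrt\ell}{t-\sigma}.
\end{equation*}
Let $Q$ be the law of $Z+Y$, where $Z\sim F_0$ and $Y$ is an independent gamma variable with shape $k$ and rate $\sigma$. By Eq.~\eqref{eq:identity}, the survival function $L_Q\{q(x)\}$ has hazard $\kappa+h_0$. The variable $Y$ tends to zero in probability, and its density at $z\ge1$ lies between $cke^{-\sigma z}/z$ and $Cke^{-\sigma z}$.

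Restricting the convolution to $Z\le1$, or to $Y\le1$, gives two bounds on the density $f_Q$. There is a fixed $z_1\ge2$ such that, for $z\ge z_1$,
\begin{equation}
 f_Q(z)\ge cke^{-\sigma z}/z,\qquad f_Q(z)\ge c_be^{-bz}\quad\text{for each }b>a.
 \label{eq:density}
\end{equation}
The second bound is void when $a=\infty$. For $t'\in(t,a)$ and $z\ge z_*$,
\begin{equation}
\begin{split}
 Q(z,\infty)&\le\mathbb P(Z>z-1)+\mathbb P\{Y>\max(1,z-Z)\}\\
 &\le Ce^{-t'z}+Cke^{-\sigma z}\le Cke^{-\sigma z}.
\end{split}
 \label{eq:tail}
\end{equation}
Also,
\begin{equation}
 \int_0^{z_*}e^{tz}Q(dz)\le L_0(-t)\{1+o(1)+Cke^{(t-\sigma)z_*}\}=L_0(-t)+o(1).
 \label{eq:moment}
\end{equation}

For measurable $\xi$ with $|\xi|\le\ell^{-2}$, let $Q_\xi$ be the restriction of $(1+\xi)Q$ to $[0,z_*]$, and let $L_\xi$ be its Laplace transform. By Eq.~\eqref{eq:tail}, its mass and first moment are $1+O(\ell^{-2})$. Normalize it to a probability distribution, let $\bar z$ be the mean, and let $F$ be the law after division by $\bar z$. Since $z_*\ell^{-2}\to0$, Eq.~\eqref{eq:moment} and (A2) give $F\in\mathcal F$ for small $k$, uniformly in $\xi$. By (A1),
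\begin{equation}
 -\frac d{dx}\log L_\xi\{q(x)\}=h(x,\vtheta),\qquad\vtheta=(\lambda_0\bar z,\beta_0,F)\in\Theta.
 \label{eq:admissible}
\end{equation}

\paragraph{Separation.}
Put $N=\ell/\nu$. We claim that, for small $k$, some $\xi$ has $\max_E|L_\xi-L_Q|\le e^{-N}=k^{1/\nu}$. By Eq.~\eqref{eq:markov} the derivatives then differ by $O(\ell^2k^{1/\nu})$, and (b) follows from Eq.~\eqref{eq:admissible}.

Suppose that the claim fails along a sequence $k\to0$. The functions $L_\xi$ form a convex subset of $C(E)$. By the Hahn--Banach theorem there is a nonzero real signed measure $\psi$ on $E$ such that $\int(L_Q-L_\xi)\,d\psi\ge e^{-N}\|\psi\|$ for every $\xi$, where $\|\psi\|$ is the total variation. Let $\Psi(z)=\int e^{-sz}\psi(ds)$. Choosing $\xi=\ell^{-2}\operatorname{sign}\Psi$ gives
\begin{equation*}
 e^{-N}\|\psi\|+\ell^{-2}\int_0^{z_*}|\Psi|\,dQ\le\int_{z_*}^\infty|\Psi|\,dQ.
\end{equation*}
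Scale $\psi$ so that the right-hand side is one. Then $\|\psi\|\le e^N$ and $\int|\Psi|\,dQ\le1+\ell^2$.

\paragraph{A competitor in the extremal problem.}
The function
\begin{equation*}
 f_N(v)=\int_E\frac{e^{-sz_1}}{s-v}\,\psi(ds)
\end{equation*}
is holomorphic on $\Omega$, with $|f_N(v)|\le e^N/\operatorname{dist}(v,E)$. For $\re v<0$ it equals $\int_0^\infty\Psi(z_1+z)e^{vz}dz$. Eq.~\eqref{eq:density} therefore gives $|f_N(v)|=O(\ell^2/k)$ at each point with $\re v<-\sigma$, and $|f_N(v)|=O(\ell^2)$ at each point with $\re v<-a$. Applying (S3) to $N^{-1}\log^+|f_N|$ yields a function $U\in\mathcal U$ that satisfies Eq.~\eqref{eq:growth} and has $m_U(y)\le\nu$ for $y<-\sigma$.

Fix $y\in(-\sigma,0)$. The derivative $f_N'$ is the transform of $z\Psi(z_1+z)$. Fourier inversion along $\re v=y$ and (S2) give
\begin{equation*}
 |\Psi(z)|\le e^{N\{m_U(y)+o(1)\}-yz},\qquad z\ge z_1+1.
\end{equation*}
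Integrating against $Q$ with Eq.~\eqref{eq:tail},
\begin{equation*}
 1=\int_{z_*}^\infty|\Psi|\,dQ\le e^{N\{m_U(y)+o(1)\}}\,k\,e^{-(y+\sigma)z_*}.
\end{equation*}
Since $k=e^{-\nu N}$ and $z_*/N\to\nu/(t-\sigma)$, we obtain
\begin{equation*}
 m_U(y)\ge\nu+\frac{\nu(y+\sigma)}{t-\sigma},\qquad-\sigma<y<0.
\end{equation*}
By continuity $m_U(-\sigma)=\nu$, and then $(t-\sigma)m_U'(-\sigma)\ge\nu$. Thus $\omega\ge\nu$, a contradiction. This proves (b).

\subsection{Localized test functions}
\label{app:kernel}

To prove (a), we need nonnegative functions of frailty that are combinations of exponentials $e^{-vz}$ with $v$ near $E$, and that concentrate beyond the cutoff imposed by the tail bound. We obtain them from (S4), which we use as \citet{demailly1992} does to approximate plurisubharmonic functions.

\begin{lemma}
\label{lem:kernel}
Let $0<\nu<\omega$. There is $c_0\in(0,1)$ with the following property. For every open set $\mathcal N$ with $E\subset\mathcal N\subset\{\re v>-\sigma/2\}$, there are a closed elliptical region $\mathcal E\subset\mathcal N$, constants
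\begin{equation*}
 m>\nu,\qquad\zeta>\nu/(t-\sigma),\qquad a'\in(\sigma,a),\qquad p>0,
\end{equation*}
and complex measures $\psi_N$ on $\mathcal E$, such that $W_N(z)=\int e^{-vz}\psi_N(dv)$ is nonnegative for real $z$ and, as $N\to\infty$ through real values:
\begin{enumerate}
\item[(W1)] $\|\psi_N\|\le e^{N\{1-c_0+o(1)\}}$, and $W_N$ vanishes at zero to order at least $pN-4$.
\item[(W2)] $\int_0^\infty(1+z)W_N(z)e^{-a'z}dz\to0$.
\item[(W3)] For each $\varepsilon\in(0,1)$, with $I_N=[(1-\varepsilon)\zeta N,(1+\varepsilon)\zeta N]$, there is $c_1>0$ such that
\begin{gather*}
 W_N(z)e^{-\sigma z}\le\exp\big[N\{m+o(1)\}-c_1|z-\zeta N|\,\mathbf 1(z\notin I_N)\big]\quad\text{uniformly in }z\ge0,\\
 \int_{I_N}W_N(z)e^{-\sigma z}dz\ge e^{N\{m-o(1)\}}.
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $U\in\mathcal U$ and $c_0>0$ with $m_U(-\sigma)>\nu+c_0$ and $(t-\sigma)m_U'(-\sigma)>\nu$. Given $\mathcal N$, choose $b_0\in(0,\sigma/4)$ so small that $E-b\subset\mathcal N$ for $0\le b\le2b_0$. If $a<\infty$, require also that $a-b_0>\sigma$ and $m_U(-a+3b_0)<c_0$. This is possible because $m_U$ is continuous and vanishes at $-a$.

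Let $\chi$ map $\Omega$ conformally onto the unit disc with $\chi(\infty)=0$, and let $U_p=U+p\log|\chi|$. As $p$ decreases to zero, $m_{U_p}$ increases pointwise to $m_U$. Fix $p>0$ such that $m_{U_p}(-\sigma)>\nu+c_0$ and the chord of $m_{U_p}$ over $[-\sigma,-\sigma+b_0]$ has slope above $\nu/(t-\sigma)$. Choose $b\in(b_0,2b_0)$ such that $m_{U_p}$ is differentiable at $-\sigma+b$, and set
\begin{equation*}
 V(v)=U_p(v+b)-c_0.
\end{equation*}
This function is subharmonic off $E-b$, is at most $1-c_0$, and tends to $-\infty$ at $\infty$. By monotonicity and convexity, $m=m_V(-\sigma)$ exceeds $\nu$, and the two-sided derivative $\zeta=m_V'(-\sigma)$ exceeds $\nu/(t-\sigma)$. We have $m_V(-a')<0$ with $a'=a-b_0$ if $a<\infty$, and with any sufficiently large $a'$ otherwise. Finally, $V(v_0)=m$ at some finite point $v_0$ with $\re v_0=-\sigma$.

Apply (S4) to $NV$ in the coordinate $\chi(v+b)$. We obtain $f_N$, holomorphic off $E-b$, with $f_N(v_0)=e^{Nm/2}$. The mean-value inequality for $|f_N|^2$ on small discs and the upper semicontinuity of $V$ give Eq.~\eqref{eq:growth} with $V/2$ in place of $U$. Integrability of $|f_N|^2e^{-NV}$ forces $f_N$ to vanish at $\infty$ to order greater than $pN/2-1$.

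Let $\mathcal E\subset\mathcal N$ be a thin elliptical region with foci at the endpoints of $E-b$, and define
\begin{equation*}
 \Phi_N(z)=-\frac1{2\pi i}\oint_{\partial\mathcal E}f_N(v)e^{-vz}dv,\qquad
 W_N(z)=\Phi_N(z/2)\,\overline{\Phi_N(\bar z/2)}.
\end{equation*}
Since $\mathcal E$ is convex and symmetric about the real axis, $W_N$ is the transform of a measure on $\mathcal E$ with total variation at most $C\max_{\partial\mathcal E}|f_N|^2$. A zero of $f_N$ of order $j$ at $\infty$ gives a zero of $\Phi_N$ of order $j-1$ at the origin. This proves (W1).

By Cauchy's formula, $\int_0^\infty\Phi_N(z)e^{vz}dz=f_N(v)$ for $\re v\le-\sigma/2$. Fourier inversion and (S2) give, for each fixed $y\le-\sigma/2$,
\begin{equation}
 W_N(z)\le e^{N\{m_V(y)+o(1)\}-yz},\qquad z\ge0.
 \label{eq:Wbound}
\end{equation}
Taking $y$ slightly above $-a'$ proves (W2). By differentiability there is $b_1\in(0,\sigma/2)$ with
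\begin{equation*}
 m_V(-\sigma\pm b_1)\le m\pm b_1\zeta+b_1\varepsilon\zeta/2.
\end{equation*}
Eq.~\eqref{eq:Wbound} at $y=-\sigma$ and $y=-\sigma\pm b_1$ gives the first bound in (W3), with $c_1=b_1/2$. For the second,
\begin{equation*}
 e^{Nm/2}=f_N(v_0)\le\frac12\int_0^\infty\{W_N(z)e^{-\sigma z}\}^{1/2}dz.
\end{equation*}
By the first bound, the part of this integral outside $I_N$ is $o(e^{Nm/2})$. The Cauchy--Schwarz inequality on $I_N$, whose length is $O(N)$, completes the proof.
\end{proof}

\subsection{No closer imitation is possible}
\label{app:stability}

Here we prove (a). Consider a sequence of real $\kappa$ and $\vtheta=(\lambda,\beta,F)\in\Theta$ with $\|\kappa+h_0-h(\cdot,\vtheta)\|\le\delta\to0$. We suppress its index and write
\begin{equation*}
 \sigma'=\lambda/\beta,\qquad k=\kappa/\beta,\qquad\eta=\beta_0/\beta-1,\qquad\Delta=|k|+|\eta|.
\end{equation*}
It is enough to derive a contradiction from $\Delta>\delta^\nu$ along the sequence.

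\paragraph{Step 1: consistency.}
The sequence is relatively compact, and any limit point satisfies $\kappa+h_0=h(\cdot,\vtheta)$ on the window. By (A3) both sides are real-analytic on the whole real line, so they agree there. As $x\to-\infty$, both $e^{-\beta x}h(x,\vtheta)$ and $e^{-\beta_0x}h_0(x)$ have finite positive limits. The limit point therefore has $\kappa=0$ and $\beta=\beta_0$. Evaluating at $x=0$ gives $\lambda=\lambda_0$, and integrating gives $F=F_0$. Along the sequence, then, $\Delta\to0$, $\sigma'\to\sigma$ and $F\to F_0$.

\paragraph{Step 2: comparison of transforms.}
With principal branches, define
\begin{equation*}
 G(v)=C_*\,w^{-k}L_0\{\sigma(w^{1+\eta}-1)\},\qquad w=1+v/\sigma'.
\end{equation*}
At $v=\sigma'(e^{\beta x}-1)$ this equals $C_*e^{-\kappa x}L_0\{q(x)\}$. Choose $C_*$ so that $G=L_F$ when $x=x_-$; by Step~1, $C_*\to1$. Integrating the difference of the hazards gives $|L_F-G|\le C\delta$ on an interval that tends to $E$. The bound therefore holds eventually on any fixed closed interval $E'$ in the interior of $E$.

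Both functions are holomorphic and uniformly bounded on a fixed elliptical neighborhood of $E$ in $\{\re v>-\sigma/2\}$. Take $c_0$ from Lemma~\ref{lem:kernel}. If $E'$ is close enough to $E$, its harmonic measure in that neighborhood, extended by one on $E'$, exceeds $1-c_0$ on an open set $\mathcal N\supset E$. The two-constants theorem gives
\begin{equation}
 |L_F-G|\le C\delta^{1-c_0}\quad\text{on }\mathcal N.
 \label{eq:close}
\end{equation}
Apply the lemma with this $\mathcal N$, and fix $\varepsilon\in(0,\frac12)$ such that
\begin{equation}
 (1-2\varepsilon)^2\min\{m,(t-\sigma)\zeta\}>\nu.
 \label{eq:epsilon}
\end{equation}
Let $N_1=\nu^{-1}\log(1/\Delta)$ and $N_2=(1-2\varepsilon)N_1$. Below, $N$ is one of these two numbers, so that $\delta\le e^{-N}$. Put $z_0=(1-2\varepsilon)\zeta N$, and let $\Psi(z)$ be either $-W_N(z)$ or $(z-z_0)W_N(z)$.

\paragraph{Step 3: isolating the branch point.}
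The transform $\widehat\Psi(v)=\int_0^\infty\Psi(z)e^{vz}dz$ is a linear combination of $\int(s-v)^{-1}\psi_N(ds)$ and its derivative. It therefore extends holomorphically to the complement of $\mathcal E$. Let $\Gamma$ bound a slightly larger elliptical region inside $\mathcal N$, and define
\begin{equation*}
 \langle\Psi,g\rangle=-\frac1{2\pi i}\oint_\Gamma\widehat\Psi(v)g(v)\,dv.
\end{equation*}
By Cauchy's formula, this equals $\Psi(z)$ for $g(v)=e^{-vz}$, and $\widehat\Psi(s)$ for $g(v)=(v-s)^{-1}$ with $s$ outside $\Gamma$. In particular $\langle\Psi,L_F\rangle=\int\Psi\,dF$. From (W1) and Eq.~\eqref{eq:close},
\begin{equation}
 \Big|\langle\Psi,G\rangle-\int\Psi\,dF\Big|\le e^{N\{1-c_0+o(1)\}}\delta^{1-c_0}\le e^{o(N)}.
 \label{eq:pair}
\end{equation}

By (W1), $|\widehat\Psi|\le e^N$ on a fixed circle $|v|=R_0$ surrounding $\Gamma$, and $\widehat\Psi$ vanishes at $\infty$ to order at least $pN-3$. The Schwarz lemma gives a fixed $R>\max(R_0,a')$ with $|\widehat\Psi|\le1$ on $|v|=R$. By (W2), $|\widehat\Psi|=O(N)$ on $\re v=-a'$. Hence $|\widehat\Psi|=O(N)$ on the boundary of
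\begin{equation*}
 \mathcal R=\{v:\ |v|\le R,\ \re v\ge-a'\}.
\end{equation*}

Slit $\mathcal R$ along $[-a',-\sigma']$. On the slit region, $\sigma(w^{1+\eta}-1)-v$ tends to zero uniformly. Since $a'<a$, the function $G$ is holomorphic there and $|G|\le C|w|^{-k}$. The singularity at $-\sigma'$ is integrable, so for $v\in\Gamma$,
\begin{equation*}
 G(v)=\frac1{2\pi i}\int_{\partial\mathcal R}\frac{G(s)}{s-v}\,ds+\int_{\sigma'}^{a'}\frac{J(y)}{v+y}\,dy,
 \qquad J(y)=-\frac1\pi\im G(-y+i0).
\end{equation*}
Pairing the first term with $\Psi$ gives $O(N)$. Pairing the second gives $\int_0^\infty\Psi\phi\,dz$, where
\begin{equation*}
 \phi(z)=\int_{\sigma'}^{a'}J(y)e^{-yz}dy.
\end{equation*}
With Eq.~\eqref{eq:pair}, we conclude that
\begin{equation}
 \int_0^\infty\Psi\phi\,dz\le\int\Psi\,dF+e^{o(N)}.
 \label{eq:key}
\end{equation}

\paragraph{Step 4: the slope cannot cancel the constant.}
On the upper side of the slit, $w=\rho e^{i\pi}$ with $\rho=y/\sigma'-1$. Put $s=-\sigma(1+\rho^{1+\eta})$. Expanding the factors $e^{-i\pi k}$ and $e^{i\pi\eta}$ gives, uniformly in $y$,
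\begin{equation*}
 J(y)=C_*\rho^{-k}\big\{kL_0(s)+\eta\sigma\rho^{1+\eta}L_0'(s)+O(\Delta^2)\big\}.
\end{equation*}
It follows that
\begin{equation}
 |\phi(z)|\le C\Delta e^{-\sigma'z},\qquad z\ge0.
 \label{eq:phiupper}
\end{equation}
Now let $z/N_1$ lie in a compact subset of $(0,\infty)$, and substitute $y=\sigma'+\tau/z$, so that $\rho=\tau/(\sigma'z)$. Since $\Delta\log z\to0$ and $\Delta z^2\to0$, dominated convergence gives, uniformly in such $z$,
\begin{equation*}
 z^2e^{\sigma'z}\phi(z)=kL_0(-\sigma)\,z+\eta L_0'(-\sigma)+o(|k|N_1+|\eta|).
\end{equation*}
Both $L_0(-\sigma)$ and $L_0'(-\sigma)$ are nonzero. After division by $|k|N_1+|\eta|$, the right-hand side converges along a subsequence to a nonzero affine function of $z/N_1$. The closed intervals $I_{N_1}/N_1$ and $I_{N_2}/N_1$ are fixed and disjoint, so this function has no zero in at least one of them. Choose $N$ accordingly. Along the subsequence, $\phi$ then has constant sign on $I_N$, and
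\begin{equation}
 |\phi(z)|\ge c\Delta N^{-2}e^{-\sigma'z},\qquad z\in I_N.
 \label{eq:philower}
\end{equation}

\paragraph{Step 5: positivity and the tail bound.}
If $\phi<0$ on $I_N$, take $\Psi=-W_N$; then $\int\Psi\,dF\le0$. If $\phi>0$ on $I_N$, take $\Psi=(z-z_0)W_N$, a linear factor times a square as in the classical moment problem. This function is nonpositive on $[0,z_0]$, so Eq.~\eqref{eq:class} and (W3) give
\begin{equation*}
 \int\Psi\,dF\le M\sup_{z\ge z_0}zW_N(z)e^{-tz}\le e^{N\{m+o(1)\}-(t-\sigma)z_0}.
\end{equation*}

In both cases $\Psi\phi\ge W_N|\phi|$ on $I_N$ for large $N$. Since $\sigma'\to\sigma$, Eq.~\eqref{eq:philower} and (W3) show that the integral of $\Psi\phi$ over $I_N$ is at least $\Delta e^{N\{m-o(1)\}}$. By Eq.~\eqref{eq:phiupper} and (W3), the integral of $|\Psi\phi|$ outside $I_N$ is at most $\Delta e^{N\{m-c_1\varepsilon\zeta+o(1)\}}$, which is negligible in comparison. Dividing Eq.~\eqref{eq:key} by $e^{Nm}$ gives
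\begin{equation*}
 \Delta\le e^{o(N)}\big\{e^{-Nm}+e^{-(1-2\varepsilon)(t-\sigma)\zeta N}\big\}.
\end{equation*}
But $\Delta=e^{-\nu N_1}$ and $N\ge(1-2\varepsilon)N_1$, which contradicts Eq.~\eqref{eq:epsilon}. This proves (a).

\section{Evaluation of the exponent}
\label{app:evaluate}

Let $u_b$ be the harmonic measure of $E$ in $\{\re v>-b\}\setminus E$, extended by zero to the rest of $\Omega$. It is continuous and subharmonic on $\Omega$. As a function of its upper limit, the integral in Eq.~\eqref{eq:harmonic} is the Schwarz--Christoffel map of the first quadrant onto a rectangle of width $\K(\varrho)$. It sends the imaginary axis to the left side and $[1,1/\varrho]$ to the right side. Taking real parts and reflecting in the real axis proves Eq.~\eqref{eq:harmonic}. The formula shows that $u_b$ is increasing and strictly convex on $[-b,q_-]$.

Extended by one on $E$, the function $u_b$ is superharmonic in the half-plane, harmonic off $E$, and zero on the boundary. It is therefore the Green potential of a positive measure on $E$. For real $s$, the Green function $\log|(v+s+2b)/(v-s)|$ decreases with $|\im v|$. Hence
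\begin{equation}
 m_{u_b}(y)=u_b(y),\qquad y<q_-.
 \label{eq:realmax}
\end{equation}

\subsection{Gompertz--Makeham}

Let $a=\infty$, $U\in\mathcal U$ and $m=m_U(-\sigma)$. By (S1) and the maximum principle, $U\le m+(1-m)u_\sigma$. The right-hand side also belongs to $\mathcal U$, and it equals $m$ on $\re v=-\sigma$. By Eq.~\eqref{eq:realmax}, the largest possible value of $m_U'(-\sigma)$ for a given $m$ is therefore $(1-m)u_\sigma'(-\sigma)$, where
\begin{equation*}
 u_\sigma'(-\sigma)=\frac{1}{\sigma e^{\beta_0x_-}\K\big(e^{-\beta_0(x_+-x_-)}\big)}.
\end{equation*}
With $A=(t-\sigma)u_\sigma'(-\sigma)$, we find
\begin{equation*}
 \omega=\max_{0\le m\le1}\min\{m,A(1-m)\}=\frac A{1+A},
\end{equation*}
which is Eq.~\eqref{eq:gm}. A finite $a$ only makes $\mathcal U$ smaller. This proves Proposition~\ref{prop:gm}, and shows that $\omega<1$ in every case.

\subsection{Gamma-Gompertz--Makeham}

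Let $a<\infty$. Strict convexity and $u_a(-a)=0$ give $0<u_a(-\sigma)<(a-\sigma)u_a'(-\sigma)$, so $\sigma<t_*<a$.

Every $U\in\mathcal U$ satisfies $U\le u_a$ by the maximum principle. If the minimum in Eq.~\eqref{eq:omega} equals $\nu$ for this $U$, convexity gives $m_U(y)\ge\nu(t+y)/(t-\sigma)$ for $y\ge-\sigma$. Therefore
\begin{equation*}
 \omega\le\frac{t-\sigma}{t+y}\,u_a(y),\qquad-\sigma\le y<q_-.
\end{equation*}
At $y=-\sigma$ the right-hand side equals $u_a(-\sigma)$. If $t\ge t_*$, the choice $U=u_a$ attains this value. If $t<t_*$, the right-hand side has a negative derivative at $-\sigma$, so $\omega<u_a(-\sigma)$.

Finally, $u_t\in\mathcal U$ because $t<a$, and convexity gives $(t-\sigma)u_t'(-\sigma)\ge u_t(-\sigma)$. Hence $\omega\ge u_t(-\sigma)>0$. This proves Proposition~\ref{prop:ggm} and completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Proposition~\ref{prop:exact}}
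\label{app:exact}

Suppose first that $t\le\sigma$. By Eq.~\eqref{eq:identity}, the level $\lambda_0+\kappa$, the slope $\beta_0$ and the mean-one frailty $Z_\kappa=(Z+Y)/(1+\kappa/\lambda_0)$ reproduce $\kappa+h_0$ at every age. Moreover,
\begin{equation*}
 \mathbb Ee^{tZ_\kappa}\le L_0(-t)\Big(1-\frac{\lambda_0}{\lambda_0+\kappa}\Big)^{-\kappa/\beta_0}
 =L_0(-t)\Big(1+\frac{\lambda_0}\kappa\Big)^{\kappa/\beta_0}.
\end{equation*}
As $\kappa\to0$ this tends to $L_0(-t)<M$. By (A1), these parameters belong to $\Theta$ for all small $\kappa$.

It remains to treat fixed ages with $t>\sigma$. We use the notation of Appendix~\ref{app:imitate}. Let $g_j$ run through the functions $e^{-q(x_i)z}$ and $ze^{-q(x_i)z}$ for the distinct fitted ages. By Eq.~\eqref{eq:tail},
\begin{equation*}
 \int_{z_*}^\infty g_j\,dQ=O(kz_*e^{-\sigma z_*})=o(k\ell^{-2}).
\end{equation*}
The $g_j$ are linearly independent on $[z_1,z_1+1]$, so their Gram matrix there is invertible, and it does not depend on $k$. Some linear combination $g$ of them, of size $o(k\ell^{-2})$ on that interval, therefore satisfies
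\begin{equation*}
 \int_{z_1}^{z_1+1}g_j\,g\,dz=\int_{z_*}^\infty g_j\,dQ\quad\text{for every }j.
\end{equation*}
Set $\xi=g/f_Q$ on $[z_1,z_1+1]$ and $\xi=0$ elsewhere. By Eq.~\eqref{eq:density}, $|\xi|\le\ell^{-2}$ for small $k$. The transforms $L_\xi$ and $L_Q$ have the same value and derivative at every $q(x_i)$, so Eq.~\eqref{eq:admissible} supplies the required $\vtheta\in\Theta$.

\begin{thebibliography}{99}

\bibitem[Beard(1959)]{beard1959}
Beard, R. E. 1959. Note on some mathematical mortality models. In \emph{The Lifespan of Animals}, edited by G. E. W. Wolstenholme and M. O'Connor, 302--311. Boston: Little, Brown.

\bibitem[Brown and Grabovsky(2024)]{brown2024}
Brown, H. J., and Y. Grabovsky. 2024. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Demailly(1992)]{demailly1992}
Demailly, J.-P. 1992. Regularization of closed positive currents and intersection theory. \emph{Journal of Algebraic Geometry} 1: 361--409.

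\bibitem[Donoho and Liu(1991)]{donoho1991}
Donoho, D. L., and R. C. Liu. 1991. Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19: 633--667.

\bibitem[Heckman and Singer(1984)]{heckman1984}
Heckman, J., and B. Singer. 1984. The identifiability of the proportional hazard model. \emph{Review of Economic Studies} 51: 231--241.

\bibitem[Ishwaran(1996)]{ishwaran1996}
Ishwaran, H. 1996. Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Annals of Statistics} 24: 1572--1585.

\bibitem[Liu(2026)]{liu2026}
Liu, X. 2026. What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

\bibitem[Ohsawa and Takegoshi(1987)]{ohsawa1987}
Ohsawa, T., and K. Takegoshi. 1987. On the extension of $L^2$ holomorphic functions. \emph{Mathematische Zeitschrift} 195: 197--204.

\bibitem[Patricio(2026)]{patricio2026}
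Patricio, S. C. 2026. Boundary inference for the Makeham term in mortality models. arXiv:2610.03685.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Polyanskiy, Y., A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In \emph{Proceedings of the 2017 Conference on Learning Theory}, PMLR 65.

\bibitem[Ransford(1995)]{ransford1995}
Ransford, T. 1995. \emph{Potential Theory in the Complex Plane}. Cambridge: Cambridge University Press.

\bibitem[Trefethen(2020)]{trefethen2020}
Trefethen, L. N. 2020. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} 60: 901--915.

\bibitem[Vaupel et~al.(1979)]{vaupel1979}
Vaupel, J. W., K. G. Manton, and E. Stallard. 1979. The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16: 439--454.

\bibitem[Yashin et~al.(1994)]{yashin1994}
Yashin, A. I., J. W. Vaupel, and I. A. Iachine. 1994. A duality in aging: the equivalence of mortality models based on radically different concepts. \emph{Mechanisms of Ageing and Development} 74: 1--14.

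\end{thebibliography}

\end{document}
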